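# IRREVERSIBLE ADAPTIVE DESIGNS AND THE COST OF THE TIME ARROW

Claude

*Autonomous unpublished manuscript*

*Abstract.* In a serial sacrifice experiment the $N$ design points must be chosen in increasing order. We determine how many observations this wastes, for smooth models with any number of parameters and a general concave design criterion. Outside a nowhere dense subset of the regular parameter values, the answer is $\beta(\log N)^2$, or $\kappa N^{1/2}$, or of order $N^{3/5}$, or of order $N^{1-1/(2m)}(\log N)^{1/(2m)}$ for an integer $m\ge2$. Without the ordering it is $O(\log N)$. The constant $\beta$ is explicit, and $\kappa$ is the value of a triangular convex program. The same laws govern the second-order Bayes risk of estimation. The first three already occur in the two-parameter logistic model.

## 1. Introduction

Suppose that at any time $t\in[0,1]$ we can sample from a one-parameter exponential family with natural parameter $\eta(t,\theta)$. The function $\eta$ is known and smooth ($C^\infty$), with values in the interior of the natural parameter space. The unknown $\theta$ lies in an open subset of $\mathbb R^p$. Write $G(t,\theta)$ and $\sigma^2(t,\theta)>0$ for the mean and variance, and put $f=\nabla_\theta G/\sigma$. An *irreversible rule* takes observations $X_1,\dots,X_N$ at times
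$$t_1\le t_2\le\cdots\le t_N, \tag{1.1}$$
where $t_n$ is determined by $X_1,\dots,X_{n-1}$ and an auxiliary randomization.

The motivating example is a serial sacrifice experiment. There $t$ is the age of the animals, $X_n$ indicates whether the $n$th animal has a tumor, and $G$ is the onset distribution. Hu and Wei (1989) found asymptotically efficient rules for one parameter and finitely many ages, taking Fisher information as the reward. With several parameters the reward is no longer additive. The optimal design has several support points, and the early ones must be placed and given their share of the animals before the later ages have been seen.

A design is a probability measure $\xi$ on $[0,1]$. Its information matrix is $M(\xi,\theta)=\int ff^T\,d\xi$. Let the criterion $\Phi(M,\theta)$ be locally bounded, jointly upper semicontinuous and concave in $M$. With $\xi_N$ the empirical distribution of (1.1), define the loss and the regret by
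$$L(\xi,\theta)=\max_{\xi'}\Phi(M(\xi',\theta),\theta)-\Phi(M(\xi,\theta),\theta),\qquad R_N(\theta)=NE_\theta L(\xi_N,\theta). \tag{1.2}$$
For $p=1$ and $\Phi=M$ this is the regret of Hu and Wei. If $\Phi$ is $(\det M)^{1/p}$ or $1/\operatorname{tr}M^{-1}$, normalized to have maximum 1, then $R_N$ is the expected number of wasted observations.

We call $\theta_0$ *regular* if the following conditions hold there. Primes denote derivatives in $t$.

**(R1)** There is a unique optimal design $\xi^*$, with support $x_1<\dots<x_k$, weights $w_1,\dots,w_k$ and information matrix $M^*$. The criterion is smooth near $(M^*,\theta_0)$. As a function of the weights on this support, it has a negative definite Hessian at the optimum.

**(R2)** The function $\psi(t)=\operatorname{tr}[\nabla_M\Phi(M^*,\theta_0)(M^*-f(t)f(t)^T)]$ has no zeros other than the $x_j$. Moreover $\psi''(x_j)>0$ if $0<x_j<1$, and $\psi'(x_j)\ne0$ if $x_j$ is an endpoint.

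**(R3)** We have $k\ge p$, and $f(x_1),\dots,f(x_p)$ are linearly independent. The functions $\mu_i(\theta)=\partial_t^iG(0,\theta)$, $0\le i<p$, are local coordinates.

By the equivalence theorem [Kiefer (1974)], $\psi\ge0$ and $\psi(x_j)=0$. Lemma 2.1 shows that regularity is an open condition and that $x_j$, $w_j$ and $\psi$ are smooth in $\theta$.

Two features of the optimal design decide the regret. First, let $V_j$ be the span of $f(x_1),\dots,f(x_j)$, with $V_0=\{0\}$. We call the design *self-guiding* at $\theta$ if
$$\nabla x_j\in V_j\quad\text{and}\quad\nabla w_j\in V_j\qquad\text{for all }j. \tag{1.3}$$
This says that each decision depends only on what the support points reached so far can reveal. In this case define $\alpha_j$ by $\nabla x_j-\alpha_jf(x_j)\in V_{j-1}$, and put
$$\beta=\tfrac12\sum_{j=1}^p\alpha_j^2\,\psi''(x_j). \tag{1.4}$$
Second, if $x_1=0$, let $m$ be the largest $i\ge1$ with $\partial w_1/\partial\mu_i\ne0$. Put $m=0$ if there is no such $i$ or if $x_1>0$.

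We need one more constant. List the decisions in the order in which they are made, $y=(x_1,w_1,x_2,w_2,\dots,x_k)$, omitting any $x_j$ that is an endpoint. Let $j(l)$ index the support point to which $y_l$ belongs. Let $\xi_y$ be the design with coordinates $y$, and $y^*(\theta)$ the optimal $y$. Factor one half of the Hessian of $y\mapsto L(\xi_y,\theta_0)$ at $y^*(\theta_0)$ as $\Gamma^T\Gamma$, with $\Gamma$ lower triangular. Put
$$c_l=\nabla(\Gamma y^*)_l(\theta_0),\qquad \Lambda=\{l:x_{j(l)}>0\}.$$
Let $\kappa$ be the infimum in the following convex program.

**Problem A.** Minimize
$$\int\psi\,dz+\sum_{l\in\Lambda}c_l^TZ_{j(l)}^{-1}c_l,\qquad Z_j=\int_{t<x_j}ff^T\,dz, \tag{1.5}$$
over finitely supported measures $z$ on $(0,1)\setminus\{x_1,\dots,x_k\}$ such that $Z_j$ is nonsingular whenever $x_j>0$.

We say that the regret at $\theta_0$ is *asymptotic to* $c\,r_N$ if for every $\varepsilon>0$ there is a ball $B$ about $\theta_0$ with two properties. Some sequence of irreversible rules satisfies
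$$\limsup_N\ \sup_{\theta\in B}R_N(\theta)/r_N\le c+\varepsilon. \tag{1.6}$$
Every sequence of irreversible rules, for every continuous prior density $\pi$ supported in $B$, satisfies
$$\liminf_N\int R_N(\theta)\pi(\theta)\,d\theta\Big/r_N\ge c-\varepsilon. \tag{1.7}$$
The regret has *exact order* $r_N$ if, for some $B$, the left side of (1.6) can be made finite and that of (1.7) is always positive. These notions cover the local minimax regret and the Bayes regret together.

**THEOREM 1.** *Let $\theta_0$ be regular and let $m$ be constant near $\theta_0$.*

(i) *If the design is self-guiding near $\theta_0$, the regret is asymptotic to $\beta(\log N)^2$. If also $\beta$ vanishes near $\theta_0$, bounded regret is attainable.*

(ii) *If $m=0$, the regret is asymptotic to $\kappa N^{1/2}$. Here $\kappa>0$ if and only if the design is not self-guiding at $\theta_0$.*

(iii) *If $m=1$, the regret has exact order $N^{3/5}$.*

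(iv) *If $m\ge2$, the regret has exact order $N^{1-1/(2m)}(\log N)^{1/(2m)}$.*

The integer $m$ is bounded and lower semicontinuous, and (1.3) is a closed condition. So Theorem 1 identifies the rate on an open dense subset of the regular points. All the rates occur (Section 5). We do not determine the constants in (iii) and (iv).

When the optimal design starts after time 0, no local knowledge of $\theta$ is needed.

**THEOREM 2.** *Let $\mathcal K$ be a compact set of regular points with $x_1>0$. Suppose that, for every $s>0$, distinct points of $\mathcal K$ give distinct functions $G(\cdot,\theta)$ on $[0,s]$. Then one sequence of irreversible rules satisfies*
$$R_N(\theta)\le(\kappa(\theta)+o(1))N^{1/2}\quad\text{uniformly on }\mathcal K.$$
*For every continuous prior density $\pi$ supported in $\mathcal K$, every sequence of irreversible rules has Bayes regret at least $(\int\kappa\pi-o(1))N^{1/2}$. If the design is self-guiding near $\mathcal K$, both statements hold with $\beta(\log N)^2$ in place of $\kappa N^{1/2}$.*

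Time-ordered designs for one parameter were studied by Bergman and Turnbull (1983) and by Louis (1987), who considered regret and the monotone follower problem. The finite-stage theory of Hu and Wei was extended by Fuh and Hu (2000) and by Chan, Fuh and Hu (2006), and Hu and Lee (2003) treated a Bayesian version. Hu and Wei close by asking about optimality under a broad class of priors. Theorem 2 supplies such rules in continuous time.

For a continuum of monotone actions, Chen (2021) treats nonparametric rewards. The closest result to ours is that of Jia, Li and Ravi (2023) on markdown pricing. For parametric demand with one optimal price they prove bounds of order $(\log N)^2$ or, up to logarithms, $N^{d/(d+1)}$, according to a crossing number $d$. Their matching lower bounds are for particular families. Thus the order $(\log N)^2$ is not new when $p=1$.

In all of this work the reward is additive, so there are no weights to learn and no chain of support points. These are the source of (1.3), of the triangular form of Problem A, and of the rates (iii) and (iv). Without an order constraint, $N^{1/2}$ regret is known to arise when the optimal action is uninformative. See Keskin and Zeevi (2014) and, for sharp constants, arXiv:2612.11287. Here the optimal design identifies $\theta$, and the polynomial rates are due entirely to (1.1).

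Section 2 proves the lower bounds and Section 3 constructs the rules. Section 4 transfers the results to the risk of estimation, and Section 5 treats examples.

## 2. Lower bounds for the expected regret

Throughout, $\theta_0$ is regular and $\theta$ lies in a small ball $B$ about it. The letters $c$ and $C$ denote positive constants that do not depend on $N$, $\theta$ or the rule. We begin with the geometry of the loss.

**LEMMA 2.1.** *The matrix $\Gamma$ is nonsingular. Every $\theta$ near $\theta_0$ is regular, with the same $k$ and the same endpoints in the support, and $y^*$ is smooth.*

PROOF. Let $\Psi(M,\theta)$ be the amount by which $\Phi$ lies below its tangent plane at $M^*$. At a regular point,
$$L(\xi,\theta)=\int\psi\,d\xi+\Psi(M(\xi,\theta),\theta),\qquad0\le\Psi\le C|M-M^*|^2. \tag{2.1}$$
Along $\xi_y$ both terms are nonnegative and vanish at $y^*$. The Hessian of the first is $\sum w_j\psi''(x_j)\,dx_j^2$, summed over interior points. By (R1), that of the second is positive in the directions with $dx=0$. So the total Hessian is positive definite.

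The implicit function theorem continues $y^*$ smoothly as a nondegenerate critical point. Form $\psi(\cdot,\theta)$ from this design. Stationarity says that $\psi$ vanishes on its support and that $\psi'$ vanishes at the interior support points. Hence $\psi\ge0$ and (R2) persist by continuity. The tangent plane decomposition in (2.1) then shows that the design is optimal and that every optimal design is carried by the same points. The weights are unique by concavity and nondegeneracy. □

Fix a small $\Delta>0$. Cut $[0,1]$ at the points $b_j=x_j(\theta_0)+\Delta$, $j<k$, into cells $C_1,\dots,C_k$ that are closed on the right. For a design $\xi$, put $\hat w_j=\xi(C_j)$. Let $\bar t_j$ be the mean of $\xi$ on $C_j$ if $x_j$ is interior and $\hat w_j>0$, and let $\bar t_j=x_j(\theta_0)$ otherwise. These numbers form a vector $y(\xi)$. Put
$$u=\Gamma(y(\xi)-y^*(\theta)),\qquad D=\int\psi\,d(\xi-\xi_{y(\xi)})=\sum_j\int_{C_j}D_j\,d\xi,$$
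where
$$D_j=\begin{cases}\psi(t,\theta)-\psi(\bar t_j,\theta)-\psi'(\bar t_j,\theta)(t-\bar t_j),&x_j\text{ interior},\\ \psi(t,\theta),&x_j\text{ an endpoint}.\end{cases}$$
Finally, let $W(\xi,\theta)=\int_0^1|\xi[0,t]-\xi^*_\theta[0,t]|\,dt$. Designs carry the weak topology.

**LEMMA 2.2.** (a) *As $(\xi,\theta)\to(\xi^*_{\theta_0},\theta_0)$, we have $L=(1+o(1))(D+|u|^2)$.*

(b) *Outside any neighborhood of $\xi^*_{\theta_0}$, the loss is bounded away from 0 for $\theta$ near $\theta_0$.*

(c) *Uniformly in all $\xi$ and in $\theta\in B$,*
$$L\asymp\int\psi\,d\xi+|\hat w-w(\theta)|^2, \tag{2.2}$$
$$c|M-M^*|\le W\le\sum_j\int_{C_j}|t-x_j(\theta)|\,d\xi+\sum_j|\hat w_j-w_j(\theta)|\le CL^{1/2}. \tag{2.3}$$

PROOF. The function $D_j$ equals $(t-\bar t_j)^2$, or $|t-x_j|$ at an endpoint, times a continuous factor. By (R2) this factor is positive on the closure of $C_j$ when $(\bar t_j,\theta)$ is near $(x_j,\theta_0)$.

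Expand $ff^T$ about $\bar t_j$. In an interior cell the linear term integrates to zero, so $M(\xi,\theta)-M(\xi_{y(\xi)},\theta)=O(D)$. The gradient of $\Psi$ vanishes at $M^*$, so (2.1) gives $L(\xi,\theta)=L(\xi_{y(\xi)},\theta)+D+o(D)$. Taylor's formula in $y$ completes (a).

Part (b) follows from lower semicontinuity, compactness and uniqueness.

The first inequality in (2.3) holds because $ff^T$ is Lipschitz in $t$. For the second, move the mass of each cell to $x_j(\theta)$ and then correct the weights. Since $\psi\ge c(t-x_j(\theta))^2$ on $C_j$, the square of the resulting bound is at most a constant times the right side of (2.2). With (2.1) this gives the upper bound in (2.2). The lower bound follows from $L\ge\int\psi\,d\xi$, (a) and (b). It implies the last inequality in (2.3). □

We turn to the rate $N^{1/2}$. The following program is dual to Problem A, in the spirit of Elfving (1952).

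**Problem B.** Maximize $2\sum_{l\in\Lambda}c_l\cdot v_l$ over vectors $v_l\in\mathbb R^p$, subject to
$$\sum_{l\in\Lambda:\ x_{j(l)}\ge t}(v_l\cdot f(t))^2\le\psi(t),\qquad0\le t\le1. \tag{2.4}$$

**LEMMA 2.3.** *Problem B has a solution, and its value is $\kappa$. If $m=0$, then $\kappa=0$ exactly when (1.3) holds.*

PROOF. For feasible $z$ and $v$, the objective (1.5) is at least
$$\sum_l\big(v_l^TZ_{j(l)}v_l+c_l^TZ_{j(l)}^{-1}c_l\big)\ge2\sum_lc_l\cdot v_l.$$

For the converse, (R3) implies that the vectors $f(t)$ span $\mathbb R^p$ on every interval $(0,s)$. Impose (2.4) only on a finite set $F\subset(0,1)\setminus\{x_j\}$ that contains a spanning set to the left of all positive $x_j$. The feasible region is compact and 0 is strictly feasible. So Lagrange multipliers $z$ exist on $F$, and the maximum equals
$$\int\psi\,dz+\sum_l\sup_v(2c_l\cdot v-v^TZ_{j(l)}v).$$
Adding arbitrarily small masses makes the $Z_j$ nonsingular, so this maximum is at least $\kappa$. As $F$ increases, the compact feasible regions decrease to that of Problem B. This proves the first assertion.

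Taking $t=x_i$ in (2.4) gives $v_l\perp V_{j(l)}$. Conversely, if $v_l\perp V_{j(l)}$, then $(v_l\cdot f)^2\le C\psi$ on $[0,x_{j(l)}]$ by (R2), so a small multiple of $v_l$ is feasible. Thus $\kappa=0$ exactly when $c_l\in V_{j(l)}$ for all $l\in\Lambda$. For $l\notin\Lambda$ this inclusion follows from $m=0$. Since $\Gamma$ is triangular and the $V_j$ increase, the inclusions together are equivalent to (1.3). □

The usual van Trees inequality [Gill and Levit (1995)] is not sharp enough here. A cluster of observations whose location varies by $N^{-1/4}$ from one sample path to another adds $N^{1/2}$ to the expected information, although no single path receives that information. We therefore let the direction of differentiation depend on the data. Such weights go back to Bobrovsky, Mayer-Wolf and Zakai (1987).

For a stopping time $T\le N$, let $q$ be the likelihood of the data up to $T$. Then $-\nabla^2\log q=J-H$, where
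$$J=\sum_{n\le T}ff^T(t_n,\theta),\qquad H=\sum_{n\le T}(X_n-G(t_n,\theta))\nabla^2\eta(t_n,\theta).$$
Since $H$ is a stopped martingale,
$$E_\theta H=0,\qquad E_\theta|H|^2\le CN. \tag{2.5}$$

**LEMMA 2.4.** *Let $\pi=\rho^2$, with $\rho$ smooth and compactly supported in $B$, and write $E=\int E_\theta(\cdot)\,\pi\,d\theta$. Let the scalar $u$ and the vector $v$ be functions of $\theta$ and of the data up to $T$, bounded together with their first two derivatives in $\theta$. Then for every $s>0$,*
$$s^2Eu^2+E[v^T(J-H)v]+C\ge-2sE[v\cdot\nabla u],$$
*where $C$ depends only on $\pi$ and the bounds for $v$.*

PROOF. Put $S_0=v\cdot\nabla\log q$, $S_1=\operatorname{div}(\pi v)/\pi$ and $S=S_0+S_1$. For a field $F$ with compact support in $\theta$, integration by parts in $\theta$, followed by integration over the data, gives
$$\iint F\cdot\nabla q=-\iint q\operatorname{div}F.$$
The choice $F=\pi uv$ yields $E[uS]=-E[v\cdot\nabla u]$. The choice $F=\pi S_0v$ yields
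$$ES^2=E[v^T(J-H)v]+E[S_0S_1]-E[((v\cdot\nabla)v)\cdot\nabla\log q]+ES_1^2.$$
The second and third terms are bounded, by the choices $F=v\operatorname{div}(\pi v)$ and $F=\pi(v\cdot\nabla)v$. The last is at most $C\int(\rho^2+|\nabla\rho|^2)$. Now expand $E(su-S)^2\ge0$. □

**LEMMA 2.5.** *Inequality (1.7) holds with $c=\kappa$ and $r_N=N^{1/2}$.*

PROOF. Let $(v_l^0)$ solve Problem B. If $j(l)\ge p$, then $v_l^0=0$. Discard these indices, so that $j(l)<k$ for the rest.

Let $v_l$ be the projection of $v_l^0$ on the orthogonal complement of the vectors $f(\bar t_i,\theta)$, $i\le j(l)$. By (R3), $v_l$ is smooth in $(\bar t,\theta)$ near $(x,\theta_0)$, and it equals $v_l^0$ at that point. Since $v_l\cdot f(t,\theta)$ vanishes at $t=\bar t_i$, the ratio
$$\sum_{l:\ j(l)\ge i}(v_l\cdot f(t,\theta))^2\Big/D_i,\qquad t\in C_i,$$
extends to a continuous function of $(t,\bar t,\theta)$. At $(\bar t,\theta)=(x,\theta_0)$ it is at most 1 for $t\le x_i$, by (2.4).

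Given $\varepsilon>0$, choose $\Delta$ so that the ratio at $(x,\theta_0)$ is at most $1+\varepsilon$ on all of $C_i$. By continuity and Lemma 2.2(a), in a neighborhood of $(\xi^*_{\theta_0},\theta_0)$,
$$\sum_lQ_l\le(1+3\varepsilon)L,\qquad Q_l=u_l^2+\int_{[0,b_{j(l)}]}(v_l\cdot f)^2\,d\xi.$$

Let $A_l$ be the set of designs such that, for all $i\le j(l)$,
$$|\hat w_i-w_i(\theta_0)|\le\delta,\qquad|\bar t_i-x_i(\theta_0)|\le\delta,\qquad\int_{C_i}(t-x_i(\theta_0))^2\,d\xi\le\delta^2.$$
Take the radius of $B$ smaller than $\delta$. Then $Q_l\le C\delta^2$ on $A_l$. For small $\delta$, Lemma 2.2(b) therefore extends the preceding inequality to all designs in the form
$$\sum_l1_{A_l}Q_l\le(1+3\varepsilon)L. \tag{2.6}$$
Shrink $B$ so that $L\ge c$ off each $A_l$.

By approximating the prior from below, we may assume that $\pi=\rho^2$. We may also restrict attention to subsequences on which the Bayes regret is $O(N^{1/2})$. Then $P(\xi_N\notin A_l)\to0$.

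By (1.1), $T=\#\{n:t_n\le b_{j(l)}\}$ is a stopping time. The indicator $1_{A_l}$ and the vector $v_l$ depend only on $\theta$ and the data up to $T$. So does $u_l$, because $\Gamma$ is lower triangular. Apply Lemma 2.4 with $s=N^{1/2}$, $u=1_{A_l}u_l$ and $v=1_{A_l}v_l$. We have $\nabla u_l=-c_l+O(\delta)$, and by (2.5),
$$|E[v^THv]|=|E[v^THv-v_l^{0T}Hv_l^0]|\le CN^{1/2}(\delta+o(1)).$$
Hence
$$NE[1_{A_l}Q_l]\ge N^{1/2}\big(2c_l\cdot v_l^0-C\delta-o(1)\big),$$
where $C$ does not depend on $\delta$ or $\pi$. Sum over $l$ and use (2.6) and Lemma 2.3. □

The remaining lower bounds use change of measure, as in Lai and Robbins (1985) and Hu and Wei (1989). Let $I_t(\theta,\lambda)$ be the Kullback–Leibler number at time $t$. As $\theta,\lambda\to\theta_0$, it equals $(1+o(1))(G(t,\theta)-G(t,\lambda))^2/(2\sigma^2(t,\theta_0))$, uniformly in $t$. For an event $A$ determined by the data up to a stopping time $T$, Wald's identity and data processing give
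$$E_\theta\sum_{n\le T}I_{t_n}(\theta,\lambda)\ge P_\theta(A)\log\frac1{P_\lambda(A)}-\log2. \tag{2.7}$$

Suppose that the design is self-guiding near $\theta_0$. Let $g_j$ and $\sigma_j$ be the values of $G'$ and $\sigma$ at $(x_j(\theta_0),\theta_0)$, and put
$$\zeta_j(\theta)=G(x_j(\theta),\theta)-g_jx_j(\theta),\qquad j\le p.$$
By (1.3), $\nabla\zeta_j\in V_j$ near $\theta_0$. At $\theta_0$ we have $\nabla\zeta_j=\sigma_jf(x_j)$. Hence the $\zeta_j$ are local coordinates and $\nabla\zeta_1,\dots,\nabla\zeta_j$ span $V_j$. Condition (1.3) now says that, for smooth functions $\chi_j$ and $\omega_j$,
$$x_j=\chi_j(\zeta_1,\dots,\zeta_{j\wedge p}),\qquad w_j=\omega_j(\zeta_1,\dots,\zeta_{j\wedge p}). \tag{2.8}$$
For $j\le p$, we have $\partial\chi_j/\partial\zeta_j=\alpha_j/\sigma_j$ at $\theta_0$.

**LEMMA 2.6.** *In case (i), inequality (1.7) holds with $c=\beta$ and $r_N=(\log N)^2$.*

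PROOF. Fix a small $\gamma>0$ and an index $j$ with $\alpha_j\ne0$. Then $x_j$ can replace $\zeta_j$ as a coordinate. Obtain $\lambda$ from $\theta$ by lowering this coordinate by $\delta$.

For $i<j$, the point $x_i$ and the mean at $x_i$ are the same under $\theta$ and $\lambda$. Hence $I_t\le C\delta^2\psi(t,\theta)$ on $C_i$. Near $x_j$, the two means differ by approximately $\delta\sigma_j/|\alpha_j|$. Elsewhere in $C_j$, the function $\psi$ is bounded below. So for a small interval $U_j$ about $x_j(\theta_0)$ and a small ball $B$,
$$I_t(\theta,\lambda)\le\delta^2\Big[\frac{1+\gamma}{2\alpha_j^2}1_{U_j}(t)+C\psi(t,\theta)\Big],\qquad t\le x_j(\theta). \tag{2.9}$$

Let $T$ be the number of observations taken at times at most $x_j(\theta)-(1-\gamma)\delta$. Let $n(\delta,\theta)$ be the expected number of these that lie in $U_j$. Put
$$A=\{T\le N(w_1+\dots+w_{j-1}+w_j/2)\},$$
with the weights evaluated at $\theta_0$.

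Comparing distribution functions on $[x_j(\theta)-(1-\gamma)\delta,\,x_j(\theta))$ gives $W(\xi_N,\theta)\ge c\delta$ on $A^c$. Comparing them on $[x_j(\lambda),\,x_j(\lambda)+\gamma\delta]$ gives $W(\xi_N,\lambda)\ge c\delta$ on $A$. By (2.3),
$$P_\theta(A^c)\le\frac{CR_N(\theta)}{N\delta^2},\qquad P_\lambda(A)\le\frac{CR_N(\lambda)}{N\delta^2}.$$
Let $\delta=N^{-s}$ with $\gamma\le s\le\frac12-\gamma$. If both regrets are at most $N^\gamma$, then (2.7) and (2.9) give
$$n(\delta,\theta)\ge\frac{2\alpha_j^2}{(1+\gamma)\delta^2}\,(1-2s-\gamma-o(1))\log N. \tag{2.10}$$

We may assume that the Bayes regret is $O((\log N)^2)$. Choose a compact subset of $\{\pi>0\}$ with prior mass at least $1-\gamma$. For large $N$, the map $\theta\mapsto\lambda$ sends it into a set where $\pi$ is bounded below, with Jacobian bounded away from 0. By Markov's inequality, (2.10) holds on a set of prior mass at least $1-\gamma-o(1)$, uniformly in $s$.

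Now
$$E_\theta\sum_{t_n\in U_j}(x_j(\theta)-t_n)_+^2=(1-\gamma)^2\int_0^\infty2\delta\,n(\delta,\theta)\,d\delta.$$
The prior mean of this quantity is therefore at least
$$\Big[\frac{4\alpha_j^2(1-\gamma)^3}{1+\gamma}\int_\gamma^{1/2-\gamma}(1-2s-\gamma)\,ds-o(1)\Big](\log N)^2.$$
The constant tends to $\alpha_j^2$ as $\gamma\to0$. For small $U_j$ and $B$, we also have $\psi(t,\theta)\ge\frac12(1-\gamma)\psi''(x_j)(t-x_j(\theta))^2$ on $U_j$. Sum over $j$ and use $L\ge\int\psi\,d\xi$. □

**LEMMA 2.7.** *The lower bounds in (iii) and (iv) hold.*

PROOF. Here $w_1$ can replace $\mu_m$ as a coordinate. Obtain $\lambda$ from $\theta$ by lowering this coordinate by $4\delta$. This leaves $\mu_0,\dots,\mu_{m-1}$ unchanged. Hence, for $t<h\le\delta$,
$$I_t(\theta,\lambda)\le C\delta^2t^{2m}\le C\delta^2h^{2m-1}\psi(t,\theta).$$
Put $T=\#\{n:t_n<h\}$, $A=\{T\ge N(w_1(\theta)-2\delta)\}$ and $R=\max(R_N(\theta),R_N(\lambda))$. The left side of (2.7) is at most $C\delta^2h^{2m-1}R$.

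On $A$ we have $\hat w_1\ge w_1(\lambda)+2\delta$. On $A^c$, either $\hat w_1\le w_1(\theta)-\delta$ or $\xi_N[h,b_1]\ge\delta$. By (2.2),
$$P_\lambda(A)\le\frac{CR}{N\delta^2},\qquad P_\theta(A^c)\le\frac{CR}{N\delta h}.$$

If $m=1$, take $h=\delta=N^{-1/5}$ and suppose that $R\le\varepsilon N^{3/5}$. Then (2.7) gives $C\varepsilon\ge\frac12\log(1/(C\varepsilon))-\log2$, which fails for small $\varepsilon$.

If $m\ge2$, fix a small $\delta$, take $h=(\log N/N)^{1/(2m)}$, and suppose that $R\le\varepsilon Nh$. Then (2.7) gives $C\varepsilon\log N\ge\frac12\log(1/h)-C$, which fails for small $\varepsilon$ and large $N$.

Thus $R_N(\theta)+R_N(\lambda)\ge c\,r_N$ in both cases. Integrate over a ball of values $\theta$ such that $\pi(\theta)$ and $\pi(\lambda)$ are bounded below. □

## 3. Construction of efficient rules

The rules in the next three lemmas are built for a small ball about a known $\theta_0$. Whenever a locally defined smooth function is evaluated at an estimate, the estimate is first projected onto a small fixed box about the corresponding value at $\theta_0$. This makes the function Lipschitz and keeps the support points in order. The ball $B$ is chosen so that the true values lie well inside the boxes.

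**LEMMA 3.1.** *In case (ii), inequality (1.6) holds with $c=\kappa$ and $r_N=N^{1/2}$.*

PROOF. Let $z$ be nearly optimal in Problem A, with mass $z_s$ at $s$. On reaching $s$, take $\lceil z_sN^{1/2}\rceil$ pilot observations. Let $N'$ be $N$ minus the total pilot size.

For $x_j>0$, the map
$$F_j(\theta)=\sum_{s<x_j(\theta_0)}z_s\,f(s,\theta_0)\,G(s,\theta)/\sigma(s,\theta_0)$$
has the nonsingular derivative $Z_j$ at $\theta_0$. Replace each $G(s,\theta)$ by the pilot mean and apply $F_j^{-1}$ to obtain $\hat\theta_j$. By Taylor's formula and fourth-moment bounds, uniformly on $B$,
$$N^{1/2}E_\theta(\hat\theta_j-\theta)(\hat\theta_j-\theta)^T\to\Sigma_j(\theta),\qquad E_\theta|\hat\theta_j-\theta|^4=O(1/N).$$
Here $\Sigma_j$ is continuous and $\Sigma_j(\theta_0)=Z_j^{-1}$.

Choose the coordinates $y_l$, $l\in\Lambda$, successively from
$$(\Gamma y)_l=(\Gamma y^*(\hat\theta_{j(l)}))_l.$$
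Allocate the $N'$ main observations according to $\xi_y$, up to rounding. If $x_1=0$, then $w_1$ is a smooth function of $\mu_0$, because $m=0$. In that case estimate it from the first $\lfloor Nw_1(\theta_0)/2\rfloor$ observations at 0, with mean squared error $O(1/N)$. Each decision uses only earlier observations, so the rule is irreversible.

Since $M(\xi_N,\theta)-M(\xi_y,\theta)=O(N^{-1/2})$, formula (2.1) gives
$$L(\xi_N,\theta)\le L(\xi_y,\theta)+N^{-1/2}\int\psi\,dz+O\big(N^{-1/2}|y-y^*(\theta)|+N^{-1}\big).$$
The remainder has expectation $O(N^{-3/4})$. For small boxes, $L(\xi_y,\theta)\le(1+\varepsilon)|\Gamma(y-y^*(\theta))|^2$. For $l\in\Lambda$, the $l$th component of this vector is $(\Gamma y^*)_l(\hat\theta_{j(l)})-(\Gamma y^*)_l(\theta)$. For small $B$ and large $N$, its second moment is at most $N^{-1/2}(c_l^TZ_{j(l)}^{-1}c_l+\varepsilon)$. Adding the terms gives (1.5), up to an arbitrarily small error. □

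In the self-guiding case we approach each support point from below along a lower confidence bound. Related schemes appear in Turnbull and Hayter (1985) and Jia, Li and Ravi (2023). The use of $\log(N/n)$ in the bound follows Lai (1987).

**LEMMA 3.2.** *The upper bounds in case (i) hold.*

PROOF. The rule has $k$ blocks, and block $j$ is confined to a small interval $U_j$ about $x_j(\theta_0)$. Number the observations of a block from 1, and let $\bar Y_n$ be the average of $X_i-g_jt_i$ over $i\le n$. For $j\le p$, put $\hat\zeta_j=\bar Y_n$ at $n=\lfloor Nw_j(\theta_0)/2\rfloor$. Block $j<k$ ends after $\lfloor N\omega_j(\hat\zeta)\rfloor$ observations, and block $k$ takes the rest.

Fix $\gamma\in(0,1)$ and $s>|\alpha_j|$, where $\alpha_j=0$ for $j>p$. Put $d_n=|t_n-x_j(\theta)|$. We choose the times so that, by induction on $j$,
$$E\sum d_n^2\le\big((1+4\gamma)^2s^2+o(1)\big)(\log N)^2,\qquad E\Big(\sum d_n\Big)^2=O(N), \tag{3.1}$$
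and $E(\hat\zeta_j-\zeta_j)^2=O(1/N)$ for $j\le p$.

Suppose first that $\chi_j$ does not involve $\zeta_j$. This includes endpoints and all $j>p$. Take the whole block at $\chi_j(\hat\zeta)$. The claims follow from the induction hypothesis, with $E\sum d_n^2=O(1)$.

Otherwise choose $K$ with $|\alpha_j|<K\sigma_j<s$. For small boxes, $\chi_j$ is $K$-Lipschitz in $\zeta_j$. For small $U_j$ and $B$, there is $\lambda_0>0$ such that an observation at $t\in U_j$ satisfies
$$E\exp\{\lambda K(X-G(t,\theta))\}\le\exp(\lambda^2s^2/2),\qquad|\lambda|\le\lambda_0. \tag{3.2}$$
Given any $\varepsilon'>0$, further shrinking ensures
$$K|G(t,\theta)-g_jt-\zeta_j(\theta)|\le\varepsilon'|t-x_j(\theta)|,\qquad t\in U_j. \tag{3.3}$$

Put $\ell_n=\log(eN/n)$ and $a_n=s(2\ell_n/n)^{1/2}$. Let $n_0=O(\log N)$ be the first $n$ with $a_n\le\lambda_0s^2$. Take the first $n_0$ observations at the left end of $U_j$. For $n\ge n_0$, put $\hat x_n=\chi_j(\hat\zeta_1,\dots,\hat\zeta_{j-1},\bar Y_n)$ and
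$$t_{n+1}=\max\big\{t_n,\ \min(\hat x_n-(1+3\gamma)a_n,\ \max U_j)\big\}. \tag{3.4}$$
For the analysis, let this recursion run for $N$ steps. Let $e_n$ be the average of $K(X_i-G(t_i,\theta))$ over $i\le n$. By (3.3),
$$|\hat x_n-x_j|\le|e_n|+\frac{\varepsilon'}n\sum_{i\le n}d_i+C\sum_{i<j}|\hat\zeta_i-\zeta_i|. \tag{3.5}$$

We first control $e_n$. For each $\nu=n_0(1+\gamma)^i\le N$, put $\lambda_\nu=a_\nu/s^2$ and
$$O_\nu=\Big[\max_{n\le N}\big(\lambda_\nu n|e_n|-n\lambda_\nu^2s^2/2\big)-(1+\gamma)\ell_\nu\Big]_+.$$
By (3.2) and the maximal inequality for nonnegative supermartingales, $EO_\nu^2\le4(\nu/N)^{1+\gamma}$. For $\nu\le n\le(1+\gamma)\nu$ we have $a_\nu\le(1+\gamma)a_n$, and therefore
$$|e_n|\le(1+\gamma/2)a_\nu+\frac{O_\nu}{\lambda_\nu\nu}\le(1+2\gamma)a_n+\frac{O_\nu}{\lambda_\nu\nu}.$$
Let $\Xi$ be $\max_\nu O_\nu/(\lambda_\nu\nu)$ plus the last term of (3.5). Since $(\lambda_\nu\nu)^2\ge2\nu/s^2$, a geometric sum and the induction hypothesis give $E\Xi^2=O(1/N)$.

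We claim that, on every sample path,
$$t_n\le x_j+2\Xi,\qquad d_n\le C_0a_n+2\Xi, \tag{3.6}$$
where $C_0=\max(16,\,2/(\lambda_0s^2))$. We use the elementary bounds $a_{n+1}\ge a_n/2$ and $n^{-1}\sum_{i\le n}a_i\le C_1a_n$, with $C_1$ absolute. Take $\varepsilon'\le\min(1/2,\,\gamma/(C_0C_1))$.

For $n\le n_0$, the claim holds because $t_n\le x_j$ and $C_0a_n\ge1$. Suppose it holds up to some $n\ge n_0$. Then the middle term of (3.5) is at most $\gamma a_n+\Xi$, so $|\hat x_n-x_j|\le(1+3\gamma)a_n+2\Xi$. By (3.4), the claim holds at $n+1$.

Using (3.4) and (3.5) once more, we obtain
$$d_{n+1}\le(1+4\gamma)a_n+|e_n|+2\Xi,\qquad n\ge n_0.$$
Now $\sum_{n\le N}a_n^2\sim s^2(\log N)^2$ and $\sum_{n\le N}Ee_n^2=O(\log N)$. Minkowski's inequality gives the first part of (3.1), and (3.6) gives the second. Also $K|\bar Y_n-\zeta_j|\le|e_n|+\gamma a_n+\Xi$, which gives the bound for $\hat\zeta_j$. This completes the induction.

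By (2.3), (2.8) and these bounds, $E|M(\xi_N,\theta)-M^*(\theta)|^2=O(1/N)$. So (2.1) gives $R_N=E\sum\psi(t_n,\theta)+O(1)$. On a small interior $U_j$ we have $\psi(t_n,\theta)\le\frac12(1+\gamma)\psi''(x_j)d_n^2$, and endpoint blocks contribute nothing. Let $\gamma\downarrow0$ and $s\downarrow|\alpha_j|$.

If $\beta$ vanishes near $\theta_0$, then no $\chi_j$ involves $\zeta_j$, and $R_N=O(1)$. □

When $m\ge1$, observations at time 0 cannot tell us how many of them to take. The rule below drifts away from 0, and drifts farther as the undecided part of the sample shrinks.

**LEMMA 3.3.** *The upper bounds in (iii) and (iv) hold.*

PROOF. Near $\theta_0$ we have $w_1=\omega(\mu_0,\dots,\mu_m)$ with $\omega$ smooth. Fix a small $\delta_0$ and put $\delta_i=2^{-i}\delta_0$. Let $I$ be the first index with $\delta_I\le N^{-1/5}$. For a large constant $A$, define $h_i$ by
$$h_i^{2m}=\frac{A(I-i+1)}{N\delta_i^3},\qquad0\le i\le I.$$
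Then $h_{i+1}\ge2^{1/m}h_i$ and $h_I\asymp N^{-1/(5m)}$. Start from $\tilde w_0=w_1(\theta_0)$, and take $B$ so small that $|w_1(\theta)-\tilde w_0|\le\delta_0$.

Round $i$ brings the total number of observations up to $N_i=\lfloor N(\tilde w_i-4\delta_i)\rfloor$. Its observations are divided evenly among $2m+1$ equally spaced times in $[h_i,2^{1/m}h_i]$. If $i<I$, interpolate the sample means by a polynomial of degree at most $2m$, and substitute its derivatives at 0 into $\omega$. Let $\tilde w_{i+1}$ be the projection of the result onto $[\tilde w_i-\delta_i,\tilde w_i+\delta_i]$.

For $i\ge1$, round $i$ has between $2N\delta_i-1$ and $6N\delta_i+1$ observations. Round 0 has size of order $N$. So the rule is well defined and satisfies (1.1).

If the sample means of round $i$ are in error by at most $e$, then by Taylor's formula and scaling the estimates of $\mu_0,\dots,\mu_m$ are in error by at most $C(h_i^{-m}e+h_i^{m+1})$. Here $h_i^{m+1}=o(\delta_I)$.

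Call $\tilde w_i$ correct if it is within $\delta_i$ of $w_1(\theta)$. If $\tilde w_i$ is correct, then $\tilde w_{i+1}$ can be incorrect only if $e>c\delta_ih_i^m$. For large $A$, this has probability at most
$$C\exp(-cN\delta_i^3h_i^{2m})\le C\,8^{-(I-i)}.$$
If the first incorrect estimate is $\tilde w_{i+1}$, the projections ensure $|\tilde w_I-w_1|\le3\delta_i$. Therefore
$$NE(N_I/N-w_1)^2\le CN\sum_{i\le I}\delta_i^2\,8^{-(I-i)}=O(N^{3/5}). \tag{3.7}$$
The sum of $\psi(t_n,\theta)$ over all rounds is at most
$$C\sum_iN\delta_ih_i\le CN^{1-1/(2m)}\sum_{i\le I}\delta_i^{\,1-3/(2m)}(I-i+1)^{1/(2m)}. \tag{3.8}$$
For $m=1$ the last terms dominate, and (3.8) is $O(N^{1/2}\delta_I^{-1/2})=O(N^{3/5})$. For $m\ge2$ the first terms dominate, and it is $O(N^{1-1/(2m)}(\log N)^{1/(2m)})$.

After round $I$, take $\lceil N^{1/2}\rceil$ observations at each of $p$ fixed times in $(0,x_2)$ at which the vectors $f$ are independent. As in Lemma 3.1, they give an estimate $\hat\theta$ with mean squared error $O(N^{-1/2})$. Divide the remaining observations among the points $x_j(\hat\theta)$, $j\ge2$, in proportion to $w_j(\hat\theta)$. The result follows from (2.2), (3.7) and (3.8). □

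PROOF OF THEOREM 1. Combine Lemmas 2.3 and 2.5–2.7 with Lemmas 3.1–3.3. □

PROOF OF THEOREM 2. We treat $\kappa$; the argument for $\beta$ is the same. Comparing (1.6) at one point with (1.7) at a nearby point, in both orders, shows that $\kappa$ is continuous. Cover $\mathcal K$ by finitely many balls on which (1.6) and (1.7) hold and $\kappa$ varies by less than $\varepsilon$. A continuous partition of unity gives the Bayes lower bound.

Since $x_1>0$, the finitely many local rules use only times beyond some $s>0$. Choose $d>0$ so that each ball of radius $d$ about a point of $\mathcal K$ lies in a member of the cover. By compactness, the means at finitely many times in $[0,s]$ uniformly separate all pairs in $\mathcal K$ at distance at least $d$. So $O(\log N)$ observations at these times locate $\theta$ to within $d$, except with probability $O(1/N)$.

Follow these observations by the appropriate local rule. Since $L$ is bounded and convex in $\xi$, the preliminary stage adds only $O(\log N)$ to the regret. Finally, let $\varepsilon$ tend to 0 slowly with $N$. □

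REMARK. Without (1.1), regret $O(\log N)$ is attainable near every regular point, as in Lai and Robbins (1979) for one parameter. Use batches of size $2^i$. Allocate each according to $\xi^*_{\hat\theta}$, where $\hat\theta$ matches the means of the preceding batch at its first $p$ support points. By (R3) and (2.2), batch $i$ has expected loss $O(2^{-i})$. Convexity of $L$ gives the claim.

## 4. The risk of estimation

The purpose of the experiment is to estimate $\theta$, and we now show that $R_N$ measures the loss in doing so. Let $\tau(\theta)=\min_\xi\operatorname{tr}M(\xi,\theta)^{-1}$, and take the continuous criterion $\Phi=\tau(\theta)/\operatorname{tr}M^{-1}$. For an estimator $\hat\theta$, put
$$\mathcal D_N(\theta)=N^2E_\theta|\hat\theta-\theta|^2/\tau(\theta)-N.$$
This is a deficiency in the sense of Hodges and Lehmann (1970), measured against the information bound of the optimal design. Bars will denote means under the prior.

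**THEOREM 3.** *Let $B$ be a small ball about a regular point. Let $\pi=\rho^2$ be a log-concave density, with $\rho$ smooth and compactly supported in $B$. For every rule and estimator,*
$$\bar{\mathcal D}_N\ge\bar R_N-C(1+\bar R_N^{1/2}).$$
*If a rule always has $L(\xi_N,\theta)\le\varepsilon\le\frac12$ for $\theta\in B$, then some estimator satisfies*
$$\bar{\mathcal D}_N\le\bar R_N/(1-\varepsilon)+C(1+\bar R_N^{1/2}).$$

The local rules of Section 3 meet the last condition for large $N$ when the boxes, the intervals and $\delta_0$ are small. Hence, for these priors, the least Bayes deficiency obeys the four laws of Theorem 1, with the same constants.

PROOF. Let $E$ denote integration with respect to $(\pi/\tau)\,d\theta\,dP_\theta$. Write $M=M(\xi_N,\theta)$ and take $T=N$.

Put $\tilde M=M$ if $L(\xi_N,\theta_0)\le\frac12$, and $\tilde M=M+b\,\mathrm{Id}$ otherwise, where $b>0$ is a small constant. For small $B$, the matrix $\tilde M^{-1}$ is bounded together with its derivatives in $\theta$. Moreover
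$$\operatorname{tr}\tilde M^{-1}/\tau\ge1+L.$$
Indeed, in the first case the left side equals $1/(1-L)$. In the second case $L\ge\frac13$, so $1/(1+L)$ exceeds $1-L$ by a fixed amount. Uniform continuity of $\Phi$ then gives the inequality for small $b$.

By (2.3), $|\tilde M^{-1}-M^{*-1}|^2\le CL$. Since $M^*$ depends only on $\theta$, (2.5) gives
$$|E\operatorname{tr}(\tilde M^{-1}H\tilde M^{-1})|\le C\bar R_N^{1/2}. \tag{4.1}$$
We may assume that $\hat\theta$ lies in the closure of $B$. Apply Lemma 2.4 with weight $\pi/\tau$, $s=N$, $u=\hat\theta_i-\theta_i$, and $v$ the $i$th column of $\tilde M^{-1}$. Sum over $i$ and use $J\le N\tilde M$. This gives
$$N^2E|\hat\theta-\theta|^2\ge NE\operatorname{tr}\tilde M^{-1}-C(1+\bar R_N^{1/2}),$$
and the first assertion follows.

Under the second hypothesis, $\tilde M=M\ge c\,\mathrm{Id}$, with $c$ independent of the radius of $B$. For $\theta,\lambda\in B$,
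$$|H(\lambda)|\le|H(\theta)|+C\operatorname{diam}(B)\Big(N+\sum_n|X_n-G(t_n,\theta)|\Big).$$
For small $B$, fourth-moment bounds for martingales show that $\sup_B|H|\le cN/2$, except with probability $O(N^{-2})$.

We use the inequality of Brascamp and Lieb (1976, Theorem 4.1): under a density $e^{-V}$ on a convex set, with $\nabla^2V>0$, the variance of $g$ is at most the mean of $\nabla g^T(\nabla^2V)^{-1}\nabla g$. On the event above, and for large $N$, it applies to the posterior density proportional to $q\pi/\tau$, for which
$$\nabla^2V\ge NM-H+\nabla^2\log\tau>0.$$
Let $\hat\theta$ be the posterior mean. Expanding the inverse matrix and using (2.5), we get
$$E|\hat\theta-\theta|^2\le N^{-1}E\operatorname{tr}M^{-1}+N^{-2}E\operatorname{tr}(M^{-1}HM^{-1})+O(N^{-2}).$$
Now use (4.1) and $\operatorname{tr}M^{-1}/\tau=1/(1-L)\le1+L/(1-\varepsilon)$. □

## 5. An application

All criteria in this section are normalized to have maximum 1.

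Consider first the exponential onset model $G=1-e^{-\theta t}$ of Hu and Wei, with ages in a compact subinterval of $(0,\infty)$. The optimal age is $\varrho/\theta$, where $\varrho=2(1-e^{-\varrho})>0$; suppose it is interior. Since $p=1$, the design is self-guiding. On the scale of log age, $\alpha_1^2=1/(\varrho(2-\varrho))$ and $\psi''=2(\varrho-1)$. Hence
$$\beta=\frac{\varrho-1}{\varrho(2-\varrho)}\approx0.917.$$

Now take a log-logistic onset distribution, with $t$ the rescaled log age:
$$G=1/(1+e^{-s}),\qquad s=\theta_1+\theta_2t\in[s_0,s_1],\qquad\theta_2>0.$$
Put $h(s)=G(1-G)=1/(2+2\cosh s)$. Up to a linear change of coordinates, $f=h(s)^{1/2}(1,s)^T$, and (R3) holds for two-point designs. We measure time in units of $s$.

Let $\Phi\propto(\det M)^{1/2}$. On two points $x<\tilde x$ at distance $d$, the best weights are equal, and then
$$\log\Phi=\tfrac12\log h(x)+\tfrac12\log h(\tilde x)+\log d+\text{const}, \tag{5.1}$$
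$$\frac{\psi(s)}{h(s)}=2+2\cosh s-\frac1{d^2}\Big[\frac{(s-\tilde x)^2}{h(x)}+\frac{(s-x)^2}{h(\tilde x)}\Big]. \tag{5.2}$$
The right side of (5.2) has a positive fourth derivative. So it has at most four zeros, counted with multiplicity, and it is positive for large $|s|$.

*A long study.* Let $a>0$ solve $a\tanh(a/2)=1$, and suppose $s_0<-a$ and $s_1>a$. The points $\pm a$ are stationary for (5.1), so they are double zeros of (5.2). Hence this design is optimal and $\theta$ is regular.

The support points are fixed quantiles of $G$, so $\nabla x_j=-\nabla G/G'$. Thus the design is self-guiding, with $\alpha_j^2=1/h(a)$. Formula (5.2) gives $\psi''(\pm a)=2h(a)$. The regret is therefore asymptotic to $2(\log N)^2$.

*A study that ends early.* Suppose instead that $s_1<a$. Let $x<s_1$ solve $-\tanh(x/2)=2/d$, where $d=s_1-x$, and assume $s_0<x$. Then $x$ is a double zero of (5.2) with $\tilde x=s_1$. Since $x<-a<-s_1$, the derivative of (5.1) in $\tilde x$ is positive, which means $\psi'(s_1)<0$. The fourth zero therefore lies beyond $s_1$, and the design on $\{x,s_1\}$ is optimal, with $\theta$ regular.

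The weights are constant and the Hessian is diagonal, so only $x_1$ contributes to Problem B. Since $h(x)+d^{-2}=\frac14$, we have $\Gamma_{11}^2=\frac18$ and $dx/ds_1=4/d^2$.

A direction $v\perp f(x)$ perturbs $s$ by $g(s-x)$, for some scalar $g$. This moves $s_1$ by $gd$ and the first optimal time by $4g/d$. Hence $c_1\cdot v=\sqrt2\,g/d$. Constraint (2.4) becomes
$$g^2\le\frac{\psi(s)}{h(s)(s-x)^2},\qquad s_0\le s<x.$$
The right side is a second divided difference of (5.2). Since $\cosh$ decreases on the negative axis, its infimum is the limit at $s=x$. This gives
$$\kappa=\frac{2\sqrt2}{d}\Big[\frac{d^2}{d^2-4}-\frac{2+2\cosh s_1}{d^2}\Big]^{1/2}.$$
For a study that ends at the median onset age, $s_1=0$, $d\approx2.40$ and $\kappa\approx1.89$. With the same model and criterion, ending early thus raises the cost of the time arrow from $2(\log N)^2$ animals to about $1.89N^{1/2}$.

*A short study of the slope.* Let $\Phi\propto1/(M^{-1})_{22}$, with $\theta_2\le2$ and $s_1\ne0$. Put weights proportional to $\cosh(s_0/2)$ and $\cosh(s_1/2)$ on the two endpoints. Then
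$$\psi(s)=h(s)\,[2\cosh(s/2)-\ell(s)]\,[2\cosh(s/2)+\ell(s)],$$
where $\ell$ is linear, with values $-2\cosh(s_0/2)$ and $2\cosh(s_1/2)$ at the endpoints.

The slope of $\ell$ exceeds $|\sinh(s/2)|$ on the interval. So $\psi$ is positive inside and has simple zeros at the ends, and $\theta$ is regular. For fixed $s_0$, the first weight has a nonzero derivative in $s_1$. Hence $m=1$, and the regret has exact order $N^{3/5}$.

REMARK. Every $m\ge2$ occurs as well. Take normal polynomial regression of degree $m$ with unit variance. Let $x_1=0<\dots<x_{m+1}=1$ be the extremal points of the Chebyshev polynomial $T_m(2t-1)$. Let $\Phi$ be the reciprocal asymptotic variance for estimating $\sum_j(-1)^j\exp G(x_j,\theta)$. The weights $w_j\propto\exp G(x_j,\theta)$ give $\psi=1-T_m(2t-1)^2$, so this design is optimal and $\theta$ is regular. Since $\partial w_1/\partial\mu_m<0$, case (iv) applies.
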